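# NESTED SUBSPACES AND THE TERMINATION OF BROYDEN'S METHOD ON LINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gay showed that Broyden's rank-one methods with unit steps, barring breakdown, solve a nonsingular linear system of order $n$ within $2n$ iterations. O'Leary explained this by showing, under nondegeneracy assumptions, that the residuals are orthogonal to a growing chain of linearly independent vectors. We give a shorter proof of both results. The residuals lie in explicitly defined subspaces, and one line of inclusions shows that these are nested. Termination follows by counting dimensions. O'Leary's vectors are obtained from the same subspaces, without her assumption on the first update. The argument covers least squares problems when the inverse approximations vanish on the null space of the transposed coefficient matrix.

**Key words.** Broyden's method, quasi-Newton methods, finite termination, linear least squares.

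**AMS(MOS) subject classifications.** 65H10, 65F10

## 1. Introduction.

Broyden's methods [1] for solving $g(x)=0$ maintain an approximation $H_k$ to the inverse Jacobian. Starting from $x_0$ and $H_0$, and writing $g_k=g(x_k)$, they compute

$$s_k=-H_kg_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=g_{k+1}-g_k,$$

$$H_{k+1}=H_k+(s_k-H_ky_k)v_k^T,$$

where $v_k$ is any vector with $v_k^Ty_k=1$. If $y_k=0$, no such vector exists. We then set $v_k=0$, so that the residual and the matrix never change again. We speak of a *breakdown* if $y_k=0$ while $g_k\ne0$.

Our subject is the linear case $g(x)=Ax-b$, with $A\in\mathcal R^{n\times n}$ nonsingular until §4. Here a breakdown requires $H_k$ to be singular. Gay [2] proved that, barring breakdown, the solution is found within $2n$ steps, and Gerber and Luk [3] extended this to rectangular systems. O'Leary [4] described the intermediate residuals in terms of the matrices

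$$F_k=I-AH_k.$$

For odd $k$, let us call $z_1,z_3,\dots,z_k$ a *chain* if

$$z_1\neq0,\qquad z_1^TF_1=0,\qquad z_i^TF_i=z_{i-2}^T\quad(i=3,5,\dots,k).$$

**Theorem 1.1.** *(O'Leary [4, Lemma 3.2 and Theorem 3.3]) Let $k\le 2n-1$ be odd. Suppose that $v_j^Ty_{j-1}\ne0$ for $j=1,\dots,k$, that $y_k\ne0$, and that $v_0$ is in the range of $F_0^T$. Then there is a linearly independent chain $z_1,z_3,\dots,z_k$ orthogonal to $g_{k+1}$. In particular, if $k=2n-1$, then $g_{2n}=0$.*

Gay's proof establishes by induction the linear independence of ever longer Krylov sequences belonging to earlier iterates, and it treats a final dependent case separately. O'Leary first determines the null space of each $F_k$. She then builds the chain upward from $z_1$, by an induction that tracks each $z_i$ against all later matrices $F_j$, their products, and the vectors $y_j$.

The purpose of this note is to show that none of this machinery is needed. We work with the subspaces that contain the residuals. Termination then follows from a single short induction (Lemma 3.1), and the chain follows from a single equivalence (Theorem 3.3). No result from the literature is assumed.

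Several ingredients have precedents. The identities in §2 appear in [4], where the factorization of $F_{k+1}$ occurs in a lemma credited to Gay and the residuals are already said to lie in nested subspaces. As we recall it, the proof in [3] follows the decreasing dimension of the Krylov space generated by the residual; we have not rechecked that text. Vavasis [6] uses shrinking invariant subspaces for a different secant method. Our induction resembles the proof of nestedness in the induced dimension reduction theorem of Wesseling and Sonneveld [7]; see also [5]. What we add is the choice of subspaces (2.3) and the short arguments that it permits.

## 2. The Subspaces Containing the Residuals.

We begin with the only facts about the iteration that we will use.

**Lemma 2.1.** *For $k\ge0$,*

$$g_{k+1}=F_kg_k,\qquad F_{k+1}=F_k(I-y_kv_k^T),\qquad F_{k+1}y_k=0. \tag{2.1}$$

*Consequently, for any subspace $V$,*

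$$y_k\in V\quad\Longrightarrow\quad F_{k+1}V\subseteq F_kV. \tag{2.2}$$

*Proof.* Since $y_k=As_k=-AH_kg_k$, we have $g_{k+1}=g_k+y_k=F_kg_k$ and

$$F_{k+1}=F_k-(y_k-AH_ky_k)v_k^T=F_k(I-y_kv_k^T).$$

The factor $I-y_kv_k^T$ annihilates $y_k$, and it maps any subspace containing $y_k$ into itself. $\square$

Now define

$$V_0=V_1=\mathcal R^n,\qquad V_{k+2}=F_{k+1}V_k\quad(k\ge0). \tag{2.3}$$

Thus, for odd $k$, the space $V_{k+1}$ is the range of $F_kF_{k-2}\cdots F_3F_1$, a product that skips every other factor.

We will see that $V_k$ contains both $g_k$ and $g_{k+1}$. It therefore contains their difference $y_k$, which is annihilated by the map $F_{k+1}$ carrying $V_k$ onto $V_{k+2}$. This is why a dimension is lost every two steps.

## 3. Termination and Orthogonality.

The first lemma needs no assumption on $H_0$ or on the choice of the $v_k$.

**Lemma 3.1.** *For all $k\ge0$,*

$$g_k\in V_k,\qquad F_kV_k\subseteq V_{k+1}\subseteq V_k. \tag{3.1}$$

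*Moreover $y_k\in V_k$, and $\dim V_{k+2}<\dim V_k$ if $y_k\ne0$.*

*Proof.* For $k=0$, (3.1) is trivial. If it holds for $k$, then $g_{k+1}=F_kg_k\in V_{k+1}\subseteq V_k$. Hence $y_k\in V_k$, and (2.2) gives

$$F_{k+1}V_{k+1}\subseteq F_{k+1}V_k=V_{k+2}\subseteq F_kV_k\subseteq V_{k+1}.$$

This proves (3.1) for $k+1$. The dimension statement holds because $F_{k+1}$ maps $V_k$ onto $V_{k+2}$ and annihilates $y_k\in V_k$. $\square$

This is all that termination requires. To construct the chain we need one case of equality in (2.2).

**Lemma 3.2.** *If $i\ge3$ and $v_j^Ty_{j-1}\ne0$ for $j=i-2,\,i-1$, then $F_iV_{i-3}=V_{i-1}$.*

*Proof.* Let $V=V_{i-3}$, and let $j$ be $i-2$ or $i-1$. By Lemma 3.1, $V$ contains $y_{j-1}$ and $y_j$, so $F_{j+1}V\subseteq F_jV$. Conversely, given $w\in V$, choose $c$ so that $w'=w-cy_{j-1}\in V$ is orthogonal to $v_j$. Then (2.1) gives $F_{j+1}w'=F_jw'=F_jw$. Thus $F_iV=F_{i-1}V=F_{i-2}V=V_{i-1}$. $\square$

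We can now prove Theorem 1.1, without its condition on $v_0$.

**Theorem 3.3.** *Let $A\in\mathcal R^{n\times n}$ be nonsingular.*

*(a) If no breakdown occurs in the first $2n$ steps, then $g_{2n}=0$.*

*(b) Let $k$ be odd, and suppose that $v_j^Ty_{j-1}\ne0$ for $j=1,\dots,k$. Then a chain $z_1,z_3,\dots,z_k$ exists. Every such chain is linearly independent and satisfies $z_i^Tg_j=0$ for all $j>i$. In particular, $g_{k+1}$ is orthogonal to $z_1,z_3,\dots,z_k$.*

*Proof.* (a) If $g_{2n}\ne0$, then all earlier residuals are nonzero by (2.1), and hence so are $y_0,\dots,y_{2n-1}$. Lemma 3.1 then gives $g_{2n}\in V_{2n}=\{0\}$, a contradiction.

(b) For odd $i$, let $Z_i$ be the set of vectors orthogonal to $V_{i+1}$ but not to $V_{i-1}$. Thus $Z_1$ consists of the nonzero left null vectors of $F_1$. For $i=3,5,\dots,k$, we have $F_iV_{i-1}=V_{i+1}$ by definition and $F_iV_{i-3}=V_{i-1}$ by Lemma 3.2. Therefore

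$$z\in Z_i\quad\Longleftrightarrow\quad F_i^Tz\in Z_{i-2}. \tag{3.2}$$

Since $y_{k-1}\ne0$, Lemma 3.1 shows that $V_{k+1}$ is a proper subspace of $V_{k-1}$. Choose $z_k\in Z_k$ and set $z_{i-2}=F_i^Tz_i$ for $i=k,k-2,\dots,3$. By (3.2) we arrive at $z_1\in Z_1$, so this is a chain.

Reading (3.2) upward from $z_1$ shows that every chain has $z_i\in Z_i$ for all $i$. The predecessors of $z_i$ are then orthogonal to $V_{i-1}$ and $z_i$ is not, which proves linear independence. Finally, $z_i$ is orthogonal to $V_{i+1}$, which contains $g_j$ for all $j>i$. $\square$

## 4. Rectangular or Rank Deficient Systems.

Now let $A\in\mathcal R^{m\times n}$, so that $H_k$ is $n\times m$ and $F_k$ is $m\times m$. Lemma 2.1 holds as before. Write $\mathbf R$ for range and $\mathbf N$ for null space. The least squares solutions are the points at which $A^Tg=0$, so a breakdown now means that $y_k=0$ while $A^Tg_k\ne0$. The next result contains [4, Theorem 4.1], where equality of the two null spaces is assumed.

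**Theorem 4.1.** *Let $A$ have rank $p$, and suppose that $\mathbf N(A^T)\subseteq\mathbf N(H_j)$ for all $j$. If no breakdown occurs in the first $2p$ steps, then $x_{2p}$ is a least squares solution. Part (b) of Theorem 3.3 holds as stated, and every chain lies in $\mathbf R(A)$.*

*Proof.* Let the columns of $Q\in\mathcal R^{m\times p}$ be an orthonormal basis of $\mathbf R(A)$. Write $\hat u=Q^Tu$ for $u\in\mathcal R^m$, and put $\hat F_j=Q^TF_jQ$. By hypothesis $F_j$ fixes every vector of $\mathbf N(A^T)=\mathbf R(I-QQ^T)$. Hence $Q^TF_j(I-QQ^T)=0$, that is,

$$Q^TF_j=\hat F_jQ^T. \tag{4.1}$$

Also $y_l=As_l\in\mathbf R(A)$, so $y_l=Q\hat y_l$ and $\hat v_j^T\hat y_l=v_j^Ty_l$. By (4.1), the hatted quantities satisfy (2.1) in $\mathcal R^p$, with $\hat y_j=\hat g_{j+1}-\hat g_j$. Section 3 used nothing else, so Theorem 3.3 applies to them with $p$ in place of $n$. Since $\hat g_j=0$ exactly when $A^Tg_j=0$, the first assertion follows.

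For any chain and any $r\in\mathbf N(A^T)$, the relation $F_ir=r$ gives

$$z_i^Tr=z_{i-2}^Tr=\dots=z_1^Tr=z_1^TF_1r=0,$$

so $z_i\in\mathbf R(A)$. By (4.1), vectors $z_i=Q\hat z_i$ form a chain for the $F_i$ exactly when the $\hat z_i$ form one for the $\hat F_i$. This correspondence preserves linear independence, and $z_i^Tg_j=\hat z_i^T\hat g_j$. $\square$

The null space hypothesis passes from $H_j$ to $H_{j+1}$ whenever $v_j\in\mathbf R(A)$, by the update formula. For Broyden's "good" method ($v_j$ a multiple of $H_j^Ts_j$) and "bad" method ($v_j$ a multiple of $y_j$), it therefore suffices to impose it on $H_0$.

## 5. Concluding Notes.

The other properties of the chain found in [4] can also be read from the subspaces. Let $j\ge i$. By (3.1), the range of $F_jF_{j-1}\cdots F_0$ lies in $V_{j+1}\subseteq V_{i+1}$, so $z_i$ is a left null vector of this product. By (2.2), $F_jy_j\in F_jV_{i-1}\subseteq F_iV_{i-1}=V_{i+1}$, so $z_i^TF_{j+1}=z_i^TF_j$. Thus $z_1,z_3,\dots,z_k$ is a left Jordan chain for the eigenvalue zero of every $F_j$ with $j\ge k$.

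The construction in [4] starts from a solution of $z_1^TF_0=v_0^T$ and relies on each later $F_j$ having rank $n-1$. When $F_0$ is nonsingular, the left null space of $F_1$ is a line, so our $z_1$ is a multiple of hers. Starting from $z_k$ instead removes all questions of rank, and so a singular $F_0$ needs no separate treatment.

Finally, Gay [2] requires unit steps only at every second iteration, and our induction gives this as well. Suppose that $s_k=-\alpha_kH_kg_k$ for even $k$. Keep the spaces of even index, and redefine $V_{k+1}=V_k$ for even $k$. The only change in (2.1) is that, for even $k$, $g_{k+1}=(1-\alpha_k)g_k+\alpha_kF_kg_k$, and this vector still lies in $V_{k+1}$. As before,

$$F_{k+1}V_{k+1}\subseteq F_{k+1}V_k\subseteq F_kV_k\subseteq V_{k+1}.$$

Since $V_{k+2}$ is $F_{k+1}V_k$ for even $k$ and $V_{k+1}$ for odd $k$, (3.1) persists. Hence, in the square case, $g_{2n}=0$ whenever $y_0,y_2,\dots,y_{2n-2}$ are nonzero.

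## REFERENCES

[1] C. G. Broyden, *A class of methods for solving nonlinear simultaneous equations*, Mathematics of Computation, 19 (1965), pp. 577–593.

[2] D. M. Gay, *Some convergence properties of Broyden's method*, SIAM J. on Numerical Analysis, 16 (1979), pp. 623–630.

[3] R. R. Gerber and F. T. Luk, *A generalized Broyden's method for solving simultaneous linear equations*, SIAM J. on Numerical Analysis, 18 (1981), pp. 882–890.

[4] D. P. O'Leary, *Why Broyden's nonsymmetric method terminates on linear equations*, SIAM J. on Optimization, 5 (1995), pp. 231–235.

[5] P. Sonneveld and M. B. van Gijzen, *IDR(s): A family of simple and fast algorithms for solving large nonsymmetric systems of linear equations*, SIAM J. on Scientific Computing, 31 (2008), pp. 1035–1062.

[6] S. A. Vavasis, *A new secant method for unconstrained optimization*, arXiv:0808.2316, 2008.

[7] P. Wesseling and P. Sonneveld, *Numerical experiments with a multiple grid and a preconditioned Lanczos type method*, in Approximation Methods for Navier–Stokes Problems, Lecture Notes in Mathematics 771, Springer, Berlin, 1980, pp. 543–562.
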